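# Classical Grasp Quality Evaluation: Optimal Lipschitz Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how fast the Ferrari–Canny $L^1$ grasp quality $Q$ can change when contacts move. We consider exact Coulomb cones with coefficient $\mu$ and contacts within distance $r$ of the centre of mass, for which Pokorny and Kragic proved the Lipschitz bound $(1+\mu)(1+r)$. We show that, in their metric, the smallest constant valid for any number of contacts is $\frac12\sqrt{(1+\mu^2)(1+r^2)}$ for $r\leqslant\frac12$ and $\frac{3\sqrt3}{8}r\sqrt{1+\mu^2}$ for $r\geqslant\sqrt3$. In between, we determine it within a factor $1.09$. When normals are compared by angle, an explicit low-dimensional maximization gives the optimal constant for all $\mu$ and $r$, and only the two largest contact displacements enter the bound. We also obtain, for all $\mu$ and $r$, a stable neighbourhood around each stable grasp. Its radius is proportional to $Q$, with a factor that is optimal for every fixed number of at least four contacts.**

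## I. Introduction

A robot never places its fingers exactly where a planner intended, and a planner can only evaluate finitely many grasps. Both facts lead to the question of what the quality of one grasp says about its neighbours. For the $L^1$ measure $Q$ of Ferrari and Canny [2], Pokorny and Kragic [1, Theorem 3.6] gave an answer in the form of the Lipschitz constant $(1+\mu)(1+r)$.

Their argument, like the later robustness guarantee of [4], bounds the change in quality by the movement of the contact wrenches. Such an argument does not use the fact that each contact of a stable grasp has to be balanced by the others. We show that this balance determines the optimal constant. With $s=\sqrt{1+\mu^2}$ and $R=\sqrt{1+r^2}$, our contributions are the following:

- We prove that, for the angular metric on normals, the smallest Lipschitz constant of $Q$ valid for any number of contacts is $s\kappa(r)$, where $\kappa(r)$ is the value of an explicit maximization problem.
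- We find the smallest bound, valid for any number of contacts, that is a non-negative linear combination of the sorted contact displacements. It involves only the two largest.
- We show that $\kappa(r)=R/2$ for $r\leqslant\frac12$ and $\kappa(r)=3\sqrt3\,r/8$ for $r\geqslant\sqrt3$. In these ranges, $s\kappa(r)$ is also the optimal constant for the metric of [1]. Elsewhere it is within a factor $1.09$ of that constant.
- We prove that every grasp at distance less than $2Q(g)/(sR)$ from $g$, in the metric of [1], is stable. The factor $2/(sR)$ is optimal for each number $m\geqslant4$ of contacts.

Section II fixes notation and reviews earlier bounds. Section III contains our results and their proofs, Section IV compares the constants, and Section V states what remains open.

## II. Background and Related Work

Fix $\mu,r>0$ and put $\gamma=\arctan\mu$ and $r_*=\min(1,r)$. A grasp $g$ has contact points $c_1,\dots,c_m$, inward unit normals $n_1,\dots,n_m$ and centre of mass $z$. We write $p_i=c_i-z$ and denote by $X_m(r)$ the set of all grasps with $\|p_i\|\leqslant r$. As in [1], contacts may coincide.

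*Exact $L^1$ grasp quality*

Let $D(n)=\{f\in\mathbb R^3:\langle f,n\rangle=1,\ \|f-n\|\leqslant\mu\}$, and let $S(g)\subset\mathbb R^6$ be the convex hull of the wrenches $(f,p_i\times f)$ with $f\in D(n_i)$. Denoting the support function of a set $S$ by $h_S$, we set, following [1], [3],
$$q(g)=\min_{\|u\|=1}h_{S(g)}(u),\qquad Q(g)=\max(0,q(g)).$$
The grasp is *stable* if $Q(g)>0$. In that case $Q(g)$ is the radius of the largest ball about the origin in $S(g)$.

For $g,g'\in X_m(r)$, define
$$d_i=\|p_i-p_i'\|+\angle(n_i,n_i'),\qquad \delta_i=\|p_i-p_i'\|+R\|n_i-n_i'\|.$$
We write $d_{(1)}\geqslant d_{(2)}\geqslant\cdots$ and $\delta_{(1)}\geqslant\delta_{(2)}\geqslant\cdots$ for these numbers in decreasing order, padded with zeros. The metric of [1] and its angular version are
$$d(g,g')=\sum_i\big(\|p_i-p_i'\|+\|n_i-n_i'\|\big),\qquad d^\angle(g,g')=\sum_i d_i .$$
They satisfy $d\leqslant d^\angle$ and agree to first order.

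*Earlier perturbation bounds*

Theorem 3.6 of [1] states that $q$ and $Q$ are Lipschitz on $(X_m(r),d)$ with constant $(1+\mu)(1+r)$. The closest later result known to us is due to Li, Culbertson and Ames [4, Cor. 1] (see also [5, Lemma II.2]). For polyhedral cones, they show that force closure persists if every generating wrench moves by less than the grasp quality. Lemma 3.1 below expresses this known principle in terms of contacts and serves as our baseline.

Derivatives of polyhedral quality measures appear in [6] and, under a regularity assumption on the nearest facet, in [5, Lemma II.3]. The first step of Lemma 3.2 is a one-sided version of this standard envelope argument. The sensitivity of grasp quality to geometric errors has been studied experimentally in [7], [8], while [9] treats uncertain friction coefficients. We are not aware of an earlier determination of the optimal Lipschitz constant.

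## III. Theoretical Contributions

Throughout, a bar denotes division by $s$, as in $\bar D(n)$, $\bar S(g)$, $\bar q$ and $\bar Q$. The rim of the disc $\bar D(n)$ then consists of the unit vectors at angle $\gamma$ from $n$. For $u=(a,b)\in\mathbb R^3\times\mathbb R^3$ and $\|p\|\leqslant r$, put $v_p(u)=a+b\times p$, so that
$$\langle (f,p\times f),u\rangle=\langle f,v_p(u)\rangle,\qquad \|v_p(u)\|\leqslant R\|u\|.$$
The support function formula of [1, Lemma 3.5] becomes $h_{\bar S(g)}(u)=\max_iH(n_i,v_{p_i}(u))$, where
$$H(n,v)=\max_{f\in\bar D(n)}\langle f,v\rangle=\|v\|\cos(\angle(n,v)-\gamma).\tag{1}$$
Taking $b=0$ or $a=0$ shows that $\bar Q\leqslant r_*$.

**Lemma 3.1.** *For $g,g'\in X_m(r)$ and $u\in\mathbb R^6$,*
$$|H(n_i,v_{p_i}(u))-H(n_i',v_{p_i'}(u))|\leqslant\delta_i\|u\|.$$
*Hence $|Q(g)-Q(g')|\leqslant|q(g)-q(g')|\leqslant s\,\delta_{(1)}\leqslant sR\,d(g,g')$.*

*Proof.* The function $H$ is $1$-Lipschitz in $v$. By (1),
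$$|H(n,v)-H(n',v)|\leqslant2\|v\|\sin\tfrac12\angle(n,n')=\|v\|\|n-n'\|.$$
This gives the first claim. The second follows by maximizing over $i$ and minimizing over unit vectors $u$. $\square$

*Reduction to a planar problem*

We call $(\alpha,\beta,\nu,\tau,\xi,\lambda)\in\mathbb R^6$ *admissible* if
$$\alpha^2+\beta^2+\nu^2=1,\qquad \tau^2+\xi^2\leqslant r^2,\qquad 0\leqslant\lambda\leqslant1,$$
its *level* $\rho=\alpha+\nu\tau$ lies in $[0,r_*]$, and
$$\sqrt{(\rho\alpha-\lambda)^2+(\rho\beta)^2}\leqslant1-\lambda,\qquad|\rho\nu-\lambda\tau|\leqslant(1-\lambda)r.\tag{2}$$
Its *value* is $\lambda y$, where $y=\beta+\nu\xi$. The inequalities (2) are the force and torque balance for a planar contact of weight $\lambda$. Define
$$\kappa=\kappa(r)=\max\{\lambda(\beta+\nu\xi):(\alpha,\beta,\nu,\tau,\xi,\lambda)\text{ is admissible}\}.\tag{3}$$
This number does not depend on $\mu$. The admissible point $(0,1/R,r/R,0,r,1/2)$ shows that $\kappa\geqslant R/2$.

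**Lemma 3.2.** *Let $g_t$ be a path in $X_m(r)$ on which only one contact moves, and suppose that $\rho=\bar Q(g_0)>0$. Let $\Delta$ be the upper right derivative of $\bar Q(g_t)$ at $t=0$.*

*(a) If the contact point moves along a line at unit speed and the normal is fixed, then $\Delta\leqslant R/2$.*

*(b) If the normal moves along a great circle at unit speed and the point is fixed, then either $\Delta\leqslant0$ or $\Delta$ is at most the value of some admissible point of level $\rho$.*

*Proof.* Let $(p,n)$ be the moving contact at time $0$. Choose a unit vector $u=(a,b)$ with $h_{\bar S(g_0)}(u)=\rho$, and put $v=v_p(u)$. At time $t$, the wrenches of the moving contact are $A_tf=(O_tf,p_t\times O_tf)$ for $f\in\bar D(n)$, where $O_t$ is the rotation that moves the normal.

For small $t$, the number $\rho_t=\bar Q(g_t)$ is positive, so $\rho_tu\in\bar S(g_t)$. We can therefore write
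$$\rho_tu=\lambda_tA_tf_t+(1-\lambda_t)w_t,\qquad \lambda_t\in[0,1],\ f_t\in\bar D(n),\ w_t\in\bar S(g_0).$$
Taking the inner product with $u$ gives $\rho_t-\rho\leqslant\lambda_t\langle(A_t-A_0)f_t,u\rangle$. Choose a sequence $t\downarrow0$ that realizes $\Delta$ and along which $(\lambda_t,f_t,w_t)$ converges. In the limit,
$$\Delta\leqslant\lambda\langle\dot A_0f,u\rangle,\qquad\rho u=\lambda(f,p\times f)+(1-\lambda)(F,T),\tag{4}$$
where $(F,T)\in\bar S(g_0)$. In particular, $\|F\|\leqslant1$ and $\|T\|\leqslant r$.

(a) Here $\Delta\leqslant\lambda\|f\|\|b\|$. The force part of (4) gives $\lambda\|f\|\leqslant\rho\|a\|+1-\lambda$, and hence $2\lambda\|f\|\leqslant1+r\|a\|$. Thus $2\Delta\leqslant\|b\|+r\|a\|\leqslant R$.

(b) Here $\Delta\leqslant\lambda\|f\times v\|$, and we may assume $\lambda>0$. By (4), $\langle f,v\rangle=\rho=H(n,v)$.

We may also assume $\|f\|=1$. Indeed, if the maximizer $f$ is not on the rim, then $v$ is parallel to $n$ and $\langle\cdot,v\rangle$ is constant on the disc. In that case write $f=\theta f^\circ+(1-\theta)n/s$ with $f^\circ$ on the rim and $\theta\in[0,1)$. Replace $(\lambda,f)$ by $(\lambda\theta,f^\circ)$ and absorb the wrench of $n/s$ into $(F,T)$. This preserves $\lambda\|f\times v\|$ and the decomposition of $\rho u$.

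Write $b=\nu\hat b$ with $\nu\geqslant0$ and $\|\hat b\|=1$, and set
$$\alpha=\langle f,a\rangle,\quad\beta=\|f\times a\|,\quad\tau=\langle f,\hat b\times p\rangle,\quad\xi=\|f\times(\hat b\times p)\|.$$
Then $\alpha^2+\beta^2+\nu^2=1$, $\tau^2+\xi^2\leqslant r^2$ and $\alpha+\nu\tau=\rho$. The force part of (4) gives $\|\rho a-\lambda f\|\leqslant1-\lambda$, which is the first inequality in (2). The $\hat b$-component of the torque part gives the second. Finally, $\|f\times v\|\leqslant\beta+\nu\xi$. $\square$

By Lemma 3.1, $\bar Q(g_t)$ is Lipschitz in $t$, and its derivative vanishes almost everywhere on its zero set. Lemma 3.2, applied to a path and to its reverse, therefore gives bounds on $|\frac{d}{dt}\bar Q(g_t)|$ that hold almost everywhere and can be integrated.

*Explicit constants*

**Lemma 3.3.** *For all $r$, we have $\kappa\leqslant(1+R)^2/8$. If $r\geqslant\sqrt3$, then $\kappa=3\sqrt3\,r/8$, and every admissible point of level $\rho$ and value $V$ satisfies*
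$$4V^2\leqslant4\kappa^2-(1-\rho)^2.\tag{5}$$

*Proof.* We first show that every admissible point satisfies
$$4V^2\leqslant(1+\rho\sigma)^2(1-\sigma^2)(R^2-\rho^2)\quad\text{for some }\sigma\in[0,1].\tag{6}$$
In $\mathbb R^3$, put $u=(\alpha,\beta,\nu)$, $w=(1,0,\tau)$ and $\omega=w-\rho u$. Then $\omega\perp u$ and $\|\omega\|^2=1+\tau^2-\rho^2$. Call the $e_1e_2$-plane horizontal, and choose an orthonormal basis $e,e'$ of it with $e'\perp\omega$ and $k=\langle w,e\rangle\geqslant0$. We can write
$$u=\cos\eta\,e'+\sin\eta\,(\sigma e+\chi e_3),\qquad\omega=\pm\|\omega\|(\chi e-\sigma e_3),$$
with $\eta\in[0,\pi]$ and $\sigma^2+\chi^2=1$. Since $\langle w,e'\rangle=\rho\cos\eta$, we have $k^2=1-\rho^2\cos^2\eta\geqslant\sin^2\eta$. If $k=0$, then $\rho=1$, $\nu=0$ and $\alpha=1$, so $V=0$. Assume $k>0$.

The horizontal part of $\rho u-\lambda w$ has length at most $1-\lambda$ and $e'$-component $(1-\lambda)\rho\cos\eta$. Its $e$-component $\rho\sigma\sin\eta-\lambda k$ is therefore at least $-(1-\lambda)k$. It follows that $2\lambda\leqslant1+\rho|\sigma|$.

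Next, $\beta$ is the determinant of the horizontal parts of $w$ and $u$, which equals that of the horizontal parts of $\omega$ and $u$. Hence $|\beta|=\|\omega\||\chi\cos\eta|$. As $\nu=\chi\sin\eta$, the Cauchy–Schwarz inequality gives
$$y^2\leqslant\chi^2(\|\omega\|^2+\xi^2)\leqslant(1-\sigma^2)(R^2-\rho^2).$$
Replacing $\sigma$ by $|\sigma|$ proves (6).

Put $x=\rho\sigma\in[0,1]$. We have
$$(1-\sigma^2)(R^2-\rho^2)=(R-x)^2-(R\sigma-\rho)^2,$$
so $2|V|\leqslant(1+x)(R-x)\leqslant(1+R)^2/4$. This is the first claim.

The same identity with $2$ in place of $R$, together with $(1+x)(2-x)=\frac94-\frac14(1-2x)^2$, gives
$$(1+x)^2(1-\sigma^2)(4-\rho^2)\leqslant\tfrac{81}{16}-(1-2x)^2-(2\sigma-\rho)^2\leqslant\tfrac{81}{16}-(1-\rho)^2.$$
For the last step, apply Cauchy–Schwarz to $1-\rho^2=(1-2x)+\rho(2\sigma-\rho)$ and use $1+\rho^2\leqslant(1+\rho)^2$. We also have $(1+x)^2(1-\sigma^2)\leqslant(1+\sigma)^3(1-\sigma)\leqslant\frac{27}{16}$. For $r\geqslant\sqrt3$, splitting $R^2-\rho^2=(4-\rho^2)+(r^2-3)$ in (6) now yields
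$$4V^2\leqslant\tfrac{27}{16}r^2-(1-\rho)^2.$$

It remains to attain the value $3\sqrt3\,r/8$. Choose $c,k>0$ with $c^2+k^2=1$ and $k=\sqrt3\,rc$, and take
$$(\alpha,\beta,\nu,\tau,\xi,\lambda)=\Big(1-\tfrac{k^2}2,\ \tfrac{ck}2,\ \tfrac{\sqrt3k}2,\ rc,\ rk,\ \tfrac34\Big).$$
Then $\alpha^2+\beta^2+\nu^2=1$, $\rho=1$ and $y=\sqrt3\,r/2$. The left sides of (2) are $1/4$ and $\sqrt3\,k/4\leqslant r/4$, so the point is admissible. $\square$

For small $r$, we estimate the effect of a finite rotation directly. This gives a bound in terms of the chord $\|n-n'\|$, as the metric $d$ requires.

**Lemma 3.4.** *Let $r\leqslant\frac12$, and let $g'$ be obtained from $g\in X_m(r)$ by replacing one normal $n$ by $n'$. Then $|\bar Q(g')-\bar Q(g)|\leqslant\frac R2\|n-n'\|$.*

*Proof.* By symmetry, it suffices to bound $\bar Q(g')$ from above. Put $\rho=\bar Q(g)$ and choose a unit vector $u$ with $h_{\bar S(g)}(u)\leqslant\rho$. Let $p$ be the position of the altered contact, and put $v=v_p(u)$ and $\vartheta'=\angle(n',v)$. We may assume $H(n',v)>\rho$, since otherwise $\bar Q(g')\leqslant\rho$.

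Write $\rho=\|v\|\sin\varphi_0$ with $\varphi_0\in[0,\pi/2)$. By (1), one of the angles $\vartheta_0=\gamma\pm(\pi/2-\varphi_0)$ lies between $\angle(n,v)$ and $\vartheta'$. With the same sign,
$$\vartheta'=\gamma\pm(\pi/2-\varphi_0-2x),\qquad0<x<\pi/2-\varphi_0.$$
Since $2x\leqslant\angle(n,n')$, we have $2\sin x\leqslant\|n-n'\|$. Put $\varphi_1=\varphi_0+x$, and suppose for a contradiction that $\bar Q(g')>\rho+R\sin x$.

Testing with $u$ gives $\bar Q(g')\leqslant H(n',v)=\rho+2\|v\|\cos\varphi_1\sin x$, so $\|v\|\cos\varphi_1>R/2$. Moreover, $\|v\|\sin\varphi_1\leqslant\rho+R\sin x<\bar Q(g')\leqslant r$. Hence $\tan\varphi_1<2r/R<1$, and $\varphi_1<\pi/4$.

We now construct a better test vector. In a plane containing $v$ and $n'$, take a unit vector $e$ at angle $\pi/2-\varphi_0$ from $v$. Choose its side so that turning $v$ towards $e$ moves $\angle(n',v)$ towards $\vartheta_0$. For $\varepsilon\geqslant0$, put $u_\varepsilon=u+\varepsilon(e,0)$ and $v_\varepsilon=v_p(u_\varepsilon)=v+\varepsilon e$. With $Y=\|v\|\cos\varphi_0$, define $\varphi,j\in[0,\pi/2)$ by
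$$\rho+\varepsilon=Y\tan\varphi,\qquad\|v_\varepsilon\|=Y/\cos\varphi=R\|u_\varepsilon\|\cos j .$$
Let $j_0,j_1$ be the values of $j$ at $\varphi_0,\varphi_1$.

At $\varphi=\varphi_1$, the vector $v$ has turned by $x$, so (1) gives $H(n',v_\varepsilon)=\|v_\varepsilon\|\sin\varphi_1=\rho+\varepsilon$. Every other contact has support value at most $\rho+\varepsilon$ at $u_\varepsilon$. Dividing by $\|u_\varepsilon\|$, we obtain
$$\bar Q(g')-\rho\leqslant R(\sin\varphi_1\cos j_1-\sin\varphi_0\cos j_0).\tag{7}$$

The function $N(u)=(R^2\|u\|^2-\|v_p(u)\|^2)^{1/2}$ is a seminorm with $N(e,0)=r$, so $N(u_\varepsilon)$ is $r$-Lipschitz in $\varepsilon$. Differentiating $\tan j=N(u_\varepsilon)\cos\varphi/Y$ gives, for almost all $\varphi\in[\varphi_0,\varphi_1]$,
$$\Big|\frac{dj}{d\varphi}\Big|\leqslant\frac{r\cos^2j+\sin j\cos j\sin\varphi}{\cos\varphi}\leqslant\frac{r+\sqrt{r^2+\sin^2\varphi}}{2\cos\varphi}\leqslant\frac{1+\sqrt3}{2\sqrt2}<1.$$
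Thus $j_0\leqslant j_1+x$, and the right side of (7) is at most
$$R\big(\sin(\varphi_0+x)\cos j_1-\sin\varphi_0\cos(j_1+x)\big)=R\sin x\cos(\varphi_0-j_1)\leqslant R\sin x.$$
This is the desired contradiction. $\square$

*Extremal grasps*

Let $f$ be a unit vector and $v\neq0$. In a plane containing both, measure angles from $v$ so that $f$ lies at angle $\psi\in[0,\pi]$, and let $n(f,v)$ be the unit vector at angle $\psi+\gamma$. The rim of $\bar D(n(f,v))$ meets this plane at $f$ and at angle $\psi+2\gamma$. Since $\cos(\psi+2\gamma)\leqslant\cos\psi\cos2\gamma$,
$$f\in\bar D(n(f,v)),\qquad H(n(f,v),v)\leqslant\max\big(\langle f,v\rangle,\ \langle f,v\rangle\cos2\gamma\big).\tag{8}$$
For $v=0$, we let $n(f,v)$ be any unit vector at angle $\gamma$ from $f$, and (8) still holds.

**Lemma 3.5.** *Let $m\geqslant4$, $0<r'<r$ and $\theta\in[0,1]$. There is an unstable grasp $g\in X_m(r)$ with the following property. Rotating two of its normals by the angles $t$ and $\theta t$ gives grasps $g_t$ such that*
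$$\bar Q(g_t)\geqslant\frac t2\Big(R+\theta\,\frac{1+rr'}R\Big)-o(t)\qquad(t\downarrow0).$$

*Proof.* Put $u=(e_2,re_3)/R$ and
$$p_1=re_1,\quad p_2=r'e_1,\quad p_3=p_4=re_2,\qquad f_1=-f_2=e_1,\quad f_3=-f_4=e_3 .$$
The vectors $v_i=v_{p_i}(u)$ are
$$v_1=Re_2,\qquad v_2=\tfrac{1+rr'}Re_2,\qquad v_3=v_4=\tfrac1R(e_2-r^2e_1),$$
so $f_i\perp v_i$. Let $n_i=n(f_i,v_i)$, and repeat the fourth contact if $m>4$. By (8), $h_{\bar S(g)}(u)=0$.

We claim that $u$ is the only unit vector $u'=(a,b)$ with $h_{\bar S(g)}(u')\leqslant0$. The wrenches $w_i=(f_i,p_i\times f_i)$ satisfy $w_1=-w_2$ and $w_3=-w_4$, so they are all orthogonal to such a $u'$. Hence $f_i$ maximizes $\langle\cdot,v_{p_i}(u')\rangle$ on $\bar D(n_i)$, with value $0$. This makes $v_{p_i}(u')$ an outward normal of the friction cone along $f_i$, that is, a non-negative multiple of $v_i$. The cases $i=1,2$ give $a_1=a_3=b_2=0$. Then $v_{p_3}(u')=(-rb_3,a_2,rb_1)$ gives $b_1=0$ and $b_3=ra_2\geqslant0$, which proves the claim.

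Rotate $n_1$ by $t$ and $n_2$ by $-\theta t$ about $e_3$, and rotate $f_1,f_2$ with them. The midpoint $\zeta_t\in\bar S(g_t)$ of the two resulting wrenches satisfies
$$\|\zeta_t\|=O(t),\qquad\langle\zeta_t,u\rangle=\tfrac12\big(\|v_1\|\sin t+\|v_2\|\sin\theta t\big).$$
By the claim and compactness, unit minimizers $u_t$ of $h_{\bar S(g_t)}$ tend to $u$. Therefore $\bar q(g_t)\geqslant\langle\zeta_t,u_t\rangle=\langle\zeta_t,u\rangle+o(t)$. $\square$

To realize an arbitrary admissible point, we need contacts whose wrenches surround a ball without crossing a prescribed tangent hyperplane. Let
$$M=\{(f,T)\in\mathbb R^3\times\mathbb R^3:\|f\|=1,\ \langle f,T\rangle=0,\ \|T\|\leqslant r\}.$$
Each element of $M$ is the wrench of the unit force $f$ at the point $p=f\times T$, and $\|p\|\leqslant r$. It is a classical fact of statics that any wrench is the sum of two single forces. The next lemma is a quantitative variant.

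**Lemma 3.6.** *Let $u\in\mathbb R^6$. Every wrench of norm less than $r_*$ lies on a segment that is orthogonal to $u$ and has both endpoints in $M$.*

*Proof.* Let the wrench be $(F,T)$ and let $u=(a,b)$. Put
$$k=\frac{\langle F,T\rangle}{1-\|F\|^2},\qquad P=T+kF,$$
so that $\langle P,F\rangle=k$. Choose a unit vector $e\in\mathbb R^3$ orthogonal to both $P$ and $a-kb$. The line consisting of the points $(f,P-kf)$ with $f\in F+\mathbb Re$ passes through $(F,T)$ and is orthogonal to $u$.

On each side of $(F,T)$, this line has a point with $\|f\|=1$. There $\langle f,P-kf\rangle=0$ and
$$\|P-kf\|^2=\|P\|^2-k^2=\|T\|^2+\frac{\langle F,T\rangle^2}{1-\|F\|^2}\leqslant\frac{\|T\|^2}{1-\|F\|^2}\leqslant r^2.$$
The last step uses $\|F\|^2+\|T\|^2/r^2<1$. $\square$

**Lemma 3.7.** *For every $K<\kappa$, there are $m$, $t>0$ and $g,g'\in X_m(r)$ that differ only in one normal, by an angle of at most $t$, such that $\bar Q(g')-\bar Q(g)>Kt$.*

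*Proof.* We may assume $K>0$. Take an admissible point with $\lambda y>K$.

We first arrange that $0<\rho<r_*$ and $\lambda<1$. Both inequalities (2) become strict when $\lambda$ is replaced by $0$. Indeed, equality would force $\rho=1,\ \nu=0$ or $\rho=r,\ |\nu|=1$, and either case gives $y=0$. By convexity in $\lambda$, they are strict after an arbitrarily small decrease of $\lambda$. Rotating $(\alpha,\beta)$ and $(\tau,\xi)$ by a common angle rotates $(\rho,y)$ by that angle. Since $y>0$, a small such rotation achieves $0<\rho<r_*$ while preserving (2) and $\lambda y>K$.

Put $u=((\alpha,\beta,0),\nu e_3)$, $p=(\xi,-\tau,0)$ and $w=(e_1,p\times e_1)=(e_1,\tau e_3)$. Then $v_p(u)=(\rho,y,0)$. Let $G$ be the compact set of all contacts $(\tilde p,\tilde n)$ with $\|\tilde p\|\leqslant r$ and $H(\tilde n,v_{\tilde p}(u))\leqslant\rho$. Let $\bar S(G)$ be the convex hull of their normalized wrenches. By (8), $G$ contains $(p,n)$, where $n=n(e_1,v_p(u))$.

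Choose $\rho_1\in(\rho,r_*)$ with $\rho_1|\cos2\gamma|\leqslant\rho$. By (8), $\bar S(G)$ contains every $\tilde w\in M$ with $-\rho_1\leqslant\langle\tilde w,u\rangle\leqslant\rho$. By Lemma 3.6, it therefore contains the truncated ball
$$C=\{\tilde w\in\mathbb R^6:\|\tilde w\|\leqslant\rho_1,\ \langle\tilde w,u\rangle\leqslant\rho\}.$$

It also contains $w'=(\rho u-\lambda w)/(1-\lambda)$. To see this, note that $\langle w',u\rangle=\rho$. By (2), the force of $w'$ lies in the unit disc of the $e_1e_2$-plane, and its torque is a multiple of $e_3$ of length at most $r$. Move the force within that plane, orthogonally to $(\alpha,\beta,0)$, until it reaches the unit circle on either side. This writes $w'$ as a convex combination of points of $M$ whose inner product with $u$ is $\rho$.

Let $n_t$ be $n$ rotated by $t$ about $e_3$, and let $w_t$ be the wrench of the force $(\cos t,\sin t,0)$ at $p$. The set $S_t=\bar S(G\cup\{(p,n_t)\})$ contains $\zeta_t=\lambda w_t+(1-\lambda)w'$, and
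$$\|\zeta_t-\rho u\|=O(t),\qquad\langle\zeta_t,u\rangle=\rho+\lambda yt+O(t^2).$$

Consider a unit vector $u'$ at angle $\vartheta$ from $u$, and put $\vartheta_1=\arccos(\rho/\rho_1)$. Then $h_C(u')$ equals $\rho_1\cos(\vartheta_1-\vartheta)$ for $\vartheta\leqslant\vartheta_1$, and $\rho_1$ otherwise. By concavity, $h_C(u')\geqslant\rho+(\rho_1-\rho)\vartheta/\pi$. If this bound is less than $\rho+\lambda yt$, then $\vartheta=O(t)$, and so $\langle\zeta_t,u'\rangle=\rho+\lambda yt+O(t^2)$. In both cases,
$$h_{S_t}(u')\geqslant\rho+\lambda yt-O(t^2),$$
uniformly in $u'$.

Finally, take a finite $t^2$-dense subset of $G$. Form $g$ by adding $(p,n)$ to it, and $g'$ by adding $(p,n_t)$. Then $\bar Q(g)\leqslant\rho$, while the first estimate of Lemma 3.1 gives $\bar Q(g')\geqslant\rho+\lambda yt-O(t^2)$. Any sufficiently small $t$ has the required property. $\square$

*The optimal Lipschitz bound*

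We can now prove the main result.

**Theorem 3.8.** *Let $\mu,r>0$, $s=\sqrt{1+\mu^2}$ and $R=\sqrt{1+r^2}$, and let $\kappa$ be given by (3).*

*(a) For all $m$ and all $g,g'\in X_m(r)$,*
$$|Q(g)-Q(g')|\leqslant s\big(\kappa\,d_{(1)}+(R-\kappa)\,d_{(2)}\big)\leqslant s\kappa\,d^\angle(g,g').\tag{9}$$

*(b) Among all bounds $|Q(g)-Q(g')|\leqslant\sum_kL_kd_{(k)}$ with constants $L_k\geqslant0$ that hold on every $X_m(r)$, the first bound in (9) is pointwise smallest. In particular, $s\kappa$ is the smallest Lipschitz constant for $d^\angle$ that is valid for all $m$.*

*(c) For all $r$, we have $R/2\leqslant\kappa\leqslant(1+R)^2/8$. Moreover,*
$$\kappa=\tfrac12\sqrt{1+r^2}\quad\text{for }r\leqslant\tfrac12,\qquad\kappa=\tfrac{3\sqrt3}8\,r\quad\text{for }r\geqslant\sqrt3 .$$

*(d) Let $L^*$ be the smallest Lipschitz constant of $Q$ for the metric $d$ that is valid for all $m$. Then $L^*=s\kappa$ if $r\leqslant\frac12$ or $r\geqslant\sqrt3$, and $s\kappa\leqslant L^*\leqslant1.09\,s\kappa$ for all $r$. For $r\leqslant\frac12$, the constant $L^*$ is optimal for each fixed $m\geqslant4$.*

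*Proof.* (a) Join the two states of the most displaced contact by a path of length $d_{(1)}$, which first moves its point along a segment and then its normal along a great circle. Follow this path for a length $d_{(1)}-d_{(2)}$. By Lemma 3.2 and $\kappa\geqslant R/2$, this changes $\bar Q$ by at most $\kappa(d_{(1)}-d_{(2)})$. Every remaining displacement is at most $d_{(2)}$, so Lemma 3.1 bounds the remaining change by $Rd_{(2)}$. The second inequality holds because $R-\kappa\leqslant\kappa$.

(b) Lemma 3.7 gives $L_1\geqslant s\kappa$. Lemma 3.5 with $\theta=1$ and $r'\to r$ gives $L_1+L_2\geqslant sR$. The claim follows from
$$\sum_kL_kd_{(k)}\geqslant L_1(d_{(1)}-d_{(2)})+(L_1+L_2)d_{(2)}.$$

(c) For $r\leqslant\frac12$, Lemmas 3.4 and 3.7 together give $\kappa\leqslant R/2$. The rest follows from $\kappa\geqslant R/2$ and Lemma 3.3.

(d) Since $d\leqslant d^\angle$, part (b) gives $L^*\geqslant s\kappa$. For the upper bounds, we change one point or one normal at a time. Changes of points are covered by Lemma 3.2(a). Suppose that one normal turns from $n$ to $n'$ through the angle $\theta\in(0,\pi]$, so that $\|n-n'\|=2\sin(\theta/2)$.

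For $r\leqslant\frac12$, Lemma 3.4 gives the required bound. Optimality for fixed $m\geqslant4$ follows from Lemma 3.5 with only one normal rotated.

For $r\geqslant\sqrt3$, put $\Theta=\arcsin\frac{1-\bar Q}{2\kappa}\in[0,\pi/2)$ along the unit speed rotation. Lemma 3.2(b) and (5) give $|\dot\Theta|\leqslant\frac12$ almost everywhere. If $\Theta_0,\Theta_1$ are the end values, the change in $\bar Q$ is therefore
$$2\kappa|\sin\Theta_1-\sin\Theta_0|\leqslant2\kappa\sin|\Theta_1-\Theta_0|\leqslant2\kappa\sin(\theta/2)=\kappa\|n-n'\|.$$

For arbitrary $r$, the change in $\bar Q$ is at most
$$\min(\kappa\theta,r_*)\leqslant2\kappa\min(\theta/2,\,x_0),\qquad x_0=1/\sqrt2,$$
because $r_*/(2\kappa)\leqslant r_*/R\leqslant x_0$. As $x/\sin x$ is increasing on $(0,\pi/2]$, this is at most $\kappa\|n-n'\|\,x_0/\sin x_0$. Finally, $x_0/\sin x_0<1.09$. $\square$

The gain over Lemma 3.1 for large $r$ is specific to $Q$. To see that it fails for the signed quality $q$, take a single contact at $re_1$ with normal $(\cos(\gamma+t),\sin(\gamma+t),0)$. At $t=0$, the wrench $(e_1,0)$ gives $\bar q\geqslant-1$. For $0<t<\pi/2-\gamma$, testing with $u=(0,-e_3)$ gives $\bar q\leqslant-r\sin t$. The choice $t=r^{-1/2}$ shows that the constant $sR$ for $q$ is asymptotically optimal as $r\to\infty$ with $\mu$ fixed.

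*Stable neighbourhoods*

In [1], the Lipschitz bound serves to certify that all grasps near a stable grasp are stable. For this purpose, the constant $sR/2$ suffices for every $r$, even where it is smaller than the optimal Lipschitz constant.

**Theorem 3.9.** *Let $g,g'\in X_m(r)$. If $g$ is unstable, then*
$$Q(g')\leqslant\tfrac s2\big(\delta_{(1)}+\delta_{(2)}\big)\leqslant\tfrac{sR}2\,d(g,g').$$
*Thus every grasp in $X_m(r)$ at $d$-distance less than $2Q(g')/(sR)$ from $g'$ is stable. For all $\mu,r>0$ and each $m\geqslant4$, the factor $\frac12$ cannot be decreased in either bound.*

*Proof.* Assume $\delta_1=\delta_{(1)}$. Choose a unit vector $u=(a,b)$ with $h_{\bar S(g)}(u)\leqslant0$, and put $v=v_{p_1}(u)$ and $\ell=\|p_1-p_1'\|$. Define
$$\theta=\max\big(0,\ \pi/2+\gamma-\angle(n_1',v)\big)<\pi,$$
with $\theta=0$ if $v=0$. If $v\neq0$, then (1) gives $\angle(n_1,v)\geqslant\pi/2+\gamma$. Hence $\theta\leqslant\angle(n_1,n_1')$ in all cases.

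For $t\in[0,\frac12]$, let $v_t=v+\|v\|\tan(t\theta)e$. Here $e$ is a unit vector orthogonal to $v$ that lies in a plane containing $v$ and $n_1'$ and satisfies $\langle e,n_1'\rangle\leqslant0$. Thus $v_t$ is turned away from $n_1'$ by the angle $t\theta$, and
$$\|v_t-v\|=\|v_t\|\sin t\theta,\qquad H(n_1',v_t)\leqslant\|v_t\|\sin((1-t)\theta).$$
Define $u_t=(a_t,b)$ by
$$a_t+b\times\big((1-t)p_1+tp_1'\big)=v_t.$$
Then $u_t\neq0$, since $b=0$ implies $v\neq0$. Moreover, $\|v_t\|\leqslant R\|u_t\|$ and $\|a_t-a\|\leqslant(R\sin t\theta+t\ell)\|u_t\|$.

In the direction $u_t/\|u_t\|$, the first contact of $g'$ has normalized support value at most
$$A(t)=R\sin((1-t)\theta)+(1-t)\ell.$$
By Lemma 3.1 and the bound on $\|a_t-a\|$, every other contact has normalized support value at most
$$B(t)=R\sin t\theta+t\ell+\delta_{(2)}.$$
Therefore $\bar Q(g')\leqslant\max(A(t),B(t))$, while
$$A(t)+B(t)\leqslant2R\sin(\theta/2)+\ell+\delta_{(2)}\leqslant\delta_{(1)}+\delta_{(2)}.$$
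If $A(0)\leqslant B(0)=\delta_{(2)}$, the choice $t=0$ proves the first bound. Otherwise, since $A(\frac12)\leqslant B(\frac12)$, there is a $t$ with $A(t)=B(t)$, and this choice proves it.

The second bound follows from $R\geqslant1$. Lemma 3.5 with only one normal rotated shows that both are optimal. $\square$

## IV. Comparison of the Bounds

The table evaluates our formulas for the metric $d$. Its first two rows use the parameters of the experiments in [1]. For each entry $L$, all grasps at distance less than $Q(g)/L$ from $g$ are certified to be stable.

| $\mu$ | $r$ | $(1+\mu)(1+r)$, [1] | $sR$, Lemma 3.1 | $L^*$, Theorem 3.8 | $sR/2$, Theorem 3.9 |
|---|---|---|---|---|---|
| 1 | 2 | 6 | 3.162 | 1.837 | 1.581 |
| 0.2 | 2 | 3.6 | 2.280 | 1.325 | 1.140 |
| 1 | 0.5 | 3 | 1.581 | 0.791 | 0.791 |

For $\mu=1$ and $r=2$, the Lipschitz constant of [1] decreases by a factor of about $3.3$, and the certified radius grows by a factor of about $3.8$. The wrench perturbation principle of Lemma 3.1 certifies stability when $Q>s\delta_{(1)}$. The threshold in Theorem 3.9 is never larger, and it is half as large when a single contact moves.

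## V. Conclusion

We have reduced the worst-case sensitivity of the $L^1$ grasp quality to a planar force and torque balance, and we have shown that spatial grasps approach the resulting bound. This gives the optimal Lipschitz constant, uniformly in the number of contacts, for all $r$ in the angular metric and for $r\leqslant\frac12$ and $r\geqslant\sqrt3$ in the metric of [1].

Two questions remain open. For $\frac12<r<\sqrt3$, we have no closed form for (3), and we have not decided whether the two metrics share the same optimal constant. For $r>\frac12$, the construction in Lemma 3.7 places no bound on the number of contacts, so a fixed $m$ may admit a smaller Lipschitz constant. By Lemma 3.5, that constant is at least $sR/2$ when $m\geqslant4$. For $m=3$, all our upper bounds hold, but we do not claim that they are optimal.

## References

[1] F. T. Pokorny and D. Kragic, "Classical grasp quality evaluation: New algorithms and theory," in *IEEE/RSJ IROS*, 2013.

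[2] C. Ferrari and J. Canny, "Planning optimal grasps," in *IEEE ICRA*, 1992, pp. 2290–2295.

[3] Y. Zheng and W.-H. Qian, "Improving grasp quality evaluation," *Robotics and Autonomous Systems*, vol. 57, no. 6–7, pp. 665–673, 2009.

[4] A. H. Li, P. Culbertson, and A. D. Ames, "Toward an analytic theory of intrinsic robustness for dexterous grasping," in *IEEE/RSJ IROS*, 2024.

[5] C. Enwerem, J. S. Baras, and C. Belta, "Grasp execution without a planner: Configuration-space grasp distance fields with certified safety & guaranteed quality," arXiv:2608.00600, 2026.

[6] X. Zhu and J. Wang, "Synthesis of force-closure grasps on 3-D objects based on the Q distance," *IEEE Trans. on Robotics and Automation*, vol. 19, no. 4, pp. 669–679, 2003.

[7] J. Weisz and P. K. Allen, "Pose error robust grasping from contact wrench space metrics," in *IEEE ICRA*, 2012.

[8] F. T. Pokorny, K. Hang, and D. Kragic, "Grasp moduli spaces," in *Robotics: Science and Systems*, 2013.

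[9] C. Enwerem, J. S. Baras, and C. Belta, "FIRMGrasp: A friction-informed risk margin for robust grasp synthesis," arXiv:2607.25049, 2026.
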